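\documentclass[10pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Tpred}{\widehat{T}}
\newcommand{\TO}{\textup{\textsc{Trade-Off}}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\ST}{\Sigma_2^{\mathsf p}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\bopt}{B}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\apx}{apx}
\DeclareMathOperator{\nxt}{next}

\title{On the Complexity of Beating the Worst-Case Consistency-Robustness Trade-Off for Multi-Option Ski Rental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{learning-augmented multi-option ski rental problem}, a skier covers a season of unknown length from a menu of rental options, guided by a prediction of that length. The best trade-off that a deterministic algorithm can promise on all menus is known: robustness $\rho=\chi^2/(\chi-1)$ at consistency $\chi\in(1,2]$. A skier, however, faces a single menu and knows it in advance. We ask how hard it is to tell whether a pair $(\chi,\rho)$ is achievable for a given menu and prediction.

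We answer this question for every fixed rational pair $1<\chi<\rho$. If the known trade-off implies the pair, every instance achieves it. Otherwise, the problem is $\ST$-complete when $\rho\ge4$ and $\PS$-complete when $\rho<4$. For $1<\rho<2$, it remains $\PS$-complete without a prediction. We also give a fully polynomial-time approximation scheme for the optimal trade-off of a given instance, for both deterministic and randomized algorithms.
\end{abstract}

\section{Introduction}
In the \emph{learning-augmented multi-option ski rental problem}, a shop posts a \emph{menu} of options, each with a cost and a duration. A skier must cover a season of unknown length $T$ by paying for options one after another, and may use each option any number of times. The skier also holds a possibly wrong prediction $\Tpred$ of $T$. An algorithm is \emph{$\chi$-consistent} if it pays at most $\chi$ times the optimum when $T=\Tpred$, and \emph{$\rho$-robust} if it pays at most $\rho$ times the optimum for every $T$.

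Much is known about the guarantees that hold on all menus at once. Without predictions, the best competitive ratio is $4$ for deterministic algorithms~\cite{ZPX,AGKP} and $e$ for randomized ones~\cite{SLLA}. Shin, Lee, and An~\cite{SLA} gave a deterministic $\chi$-consistent $\frac{\chi^2}{\chi-1}$-robust algorithm for every $\chi\in(1,2]$, which matches the lower bound of Shin, Lee, Lee, and An~\cite{SLLA}. They also narrowed the gap for randomized algorithms. For the closely related online bidding problem, optimal randomized trade-offs have since been obtained by Lee, Lee, Lee, Shin, and Yun~\cite{LLLSY} and, for $\rho\ge 2/\ln2$, by Degryse, Saakour, D\"urr, and Angelopoulos~\cite{DSDA}.

These lower bounds are proved on specially designed instances. Yet the menu is not part of the uncertainty, and a particular menu may allow much more: the classical rent-or-buy menu has competitive ratio at most $2$. It is therefore natural to ask whether we can recognize the menus on which the curve of~\cite{SLA} can be beaten. For fixed rational $\chi$ and $\rho$, let $\TO(\chi,\rho)$ be the following problem.
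\begin{quote}
Given a menu and a prediction, written in binary, is there a deterministic algorithm that is $\chi$-consistent and $\rho$-robust on this instance?
\end{quote}
To our knowledge, its complexity has not been studied. We determine it throughout the range $1<\chi<\rho$, as summarized in Table~\ref{tab:main}.
\begin{itemize}
\item For $\rho<4$, the problem is $\PS$-complete. For $\rho<2$, this holds even without the consistency requirement. Computing the best competitive ratio of a menu is thus $\PS$-hard, although the offline problem is only a knapsack problem.
\item For $\rho\ge4$, the problem is $\ST$-complete at every point that the algorithm of~\cite{SLA} does not already guarantee, however close to the curve the point lies.
\item The difficulty disappears if we give up a factor of $1+\varepsilon$. In time polynomial in the input length and $1/\varepsilon$, we construct an algorithm that matches, up to this factor, any pair $(\chi,\rho)$ achievable on the given instance. This holds for both deterministic and randomized algorithms.
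\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Range, for $1<\chi<\rho$ & $\TO(\chi,\rho)$\\\hline
$\rho<4$ & $\PS$-complete (Theorems~\ref{thm:upper} and~\ref{thm:pspace})\\
$\chi<2$ and $4\le\rho<\chi^2/(\chi-1)$ & $\ST$-complete (Theorems~\ref{thm:upper} and~\ref{thm:sigma})\\
all other pairs & the answer is always yes~\cite[Theorem 1]{SLA}
\end{tabular}
\caption{Overview of the classification.}\label{tab:main}
\end{table}

The change at $\rho=4$ has a simple cause. When $\rho\ge4$, doubling compresses the purchases before day $\Tpred$ into polynomially many blocks. When $\rho<4$, a menu can leave the skier with almost no money to spare for exponentially many purchases, and the offline solutions can then check a computation step by step. We leave open the case $\chi=1$, the prediction-free problem for $2\le\rho<4$, and the exact problem for randomized algorithms.

Section~\ref{sec:fptas} gives the approximation scheme, and Section~\ref{sec:upper} the upper bounds on the complexity. The two hardness results are proved in Sections~\ref{sec:pspace} and~\ref{sec:sigma}.

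\paragraph*{Related Work}
The closest work concerns knapsack problems of unknown capacity in which each item is available once. Megow and Mestre~\cite{MM} gave approximation schemes for the best robustness factor of a given packing or covering instance, and showed that a related exact feasibility problem is strongly NP-hard. The deterministic half of our scheme is the counterpart of their result for repeatable options. Disser, Klimm, Megow, and Stiller~\cite{DKMS} proved that it is coNP-hard to decide whether a packing instance has a universal order with a given robustness factor. In these models a solution is a permutation, so the existence of a good one can be decided in $\ST$. It is the repetition of options that takes our problem to $\PS$.

For multislope ski rental, the best strategy for a given instance can be computed efficiently to any precision. This was shown by Augustine, Irani, and Swamy~\cite{AIS} for deterministic strategies and by Lotker, Patt-Shamir, and Rawitz~\cite{LPR} for randomized ones in the additive model. Fearnley and Jurdzi\'nski~\cite{FJ} showed that reachability for automata with one bounded binary counter is $\PS$-complete. We also store a computation in one number, but our counter only increases and has no control states or tests.

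\section{Preliminaries}
An \emph{option} has a rational cost $c>0$ and a duration $d\in\mathbb Z_{>0}\cup\{\infty\}$. A \emph{bundle} $S$ is a finite multiset of options, with total cost $c(S)$ and total duration $d(S)$. Let
\[
\opt(t):=\min\{c(S)\mid d(S)\ge t\}\quad\text{and}\quad \nxt(t):=\min\{c(S)\mid d(S)>t\},
\]
where $\nxt(\infty):=\infty$. As in~\cite{SLA}, $\bopt(v)$ denotes a longest bundle of cost at most $v$. Our reductions use rational durations and predictions, which become integers after multiplication by a common denominator.

The skier learns nothing until the season ends. A deterministic algorithm on a given instance is therefore a \emph{schedule}: a sequence of options that is infinite or ends with an option of infinite duration. A randomized algorithm is a distribution over schedules. The \emph{state} of a prefix is the pair $(C,D)$ of its cost and duration. Buying an option or bundle of cost $c$ in this state is \emph{legal} if $C+c\le\rho\nxt(D)$. The prefix \emph{answers} a bundle $S$ if $D\ge d(S)$ and $C\le\rho\,c(S)$. We call a schedule \emph{feasible} if it is $\chi$-consistent and $\rho$-robust.

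\begin{lemma}\label{lem:legal}
The following are equivalent: a schedule is $\rho$-robust; all its purchases are legal; every bundle is answered by one of its prefixes.
\end{lemma}
\begin{proof}
Robustness for $T=D+1$ gives legality. Suppose that all purchases are legal. Every purchase made while $D<d(S)$ leaves the total cost at most $\rho\,c(S)$. There are finitely many such purchases, and the last one answers $S$. Finally, answering an optimal bundle for $T$ days gives robustness for $T$.
\end{proof}

Both reductions use two standard tools. The first is the digit encoding behind the NP-hardness of subset sum.

\begin{lemma}\label{lem:circuit}
Let $U$ be a power of two, and let $\F\subseteq\{0,\dots,U-1\}^2$ be the set accepted by a given nondeterministic circuit. We can compute in polynomial time integers $n$ and $\tau$ and a list of pairs $(h_i,v_i)$, with $h_i\in\mathbb Z_{>0}$ and $v_i\in\{0,\dots,U-1\}^2$, with the following properties. Every multiset of at most $n$ indices with $\sum h_i=\tau$ has exactly $n$ elements, and the sums $\sum v_i$ over these multisets are exactly the elements of $\F$. Moreover, $n$ can be made larger than any given constant.
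\end{lemma}
\begin{proof}
Express each gate $z=\mathrm{NAND}(x,y)$ as $x+y+2z+s=3$ with a new $0/1$ variable $s$, and add an equation setting the output to $1$. Let $n$ be the number of variables, after padding with unused ones. Create an index for each variable and each of its two values. Write $h_i$ in base $2n+2$, with one digit per variable and one per equation. It has a $1$ in the digit of its variable, and the contribution of its value in the digit of each equation. The number $\tau$ has a $1$ in every variable digit and the right-hand sides in the other digits. Adding at most $n$ numbers causes no carries, so the multisets in question are the solutions of the system. If index $i$ sets a bit of the input pair to $1$, let $v_i$ hold the place value of that bit in the corresponding coordinate. All other entries are zero.
\end{proof}

The second is the recurrence behind the deterministic lower bounds for bidding and ski rental~\cite{ADJKR,SLLA}.

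\begin{lemma}\label{lem:ladder}
Suppose that $\lambda>\rho'(1-1/\lambda)$ for all $\lambda\in[1,\chi']$. Then there is a constant $R$ with the following property. Let $x\ge0$, $0<p_1<\dots<p_r$, and $C_i:=x+p_1+\dots+p_i$. If $C_{i+1}\le\rho'p_i$ for $1\le i<r$ and $C_r\le\chi'p_r$, then $r\le R$ and $p_r\le Rp_1$.
\end{lemma}
\begin{proof}
Let $\lambda_i:=C_i/p_i\ge1$. We have $\lambda_{i-1}\le\rho'(C_i-p_i)/C_i=\rho'(1-1/\lambda_i)$. Going backwards from $\lambda_r\le\chi'$, the ratio thus falls by at least a positive constant at each step. This bounds $r$, and $p_{i+1}\le\rho'p_i$ bounds $p_r/p_1$.
\end{proof}
The hypothesis holds when $\chi'<2$ and $\rho'<\chi'^2/(\chi'-1)$. It also holds when $\chi'=\rho'<4$, in which case the condition on $C_r$ is automatic for $r\ge2$.

\section{Approximation Scheme}\label{sec:fptas}
We begin with the positive result.

\begin{theorem}\label{thm:fptas}
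Given a menu, a prediction, rationals $\chi,\rho\ge1$, and $\varepsilon\in(0,1]$, we can do one of the following in time polynomial in the input length and $1/\varepsilon$: report correctly that no deterministic algorithm is $\chi$-consistent and $\rho$-robust on the instance, or output one that is $(1+\varepsilon)\chi$-consistent and $(1+\varepsilon)\rho$-robust. The same holds for randomized algorithms.
\end{theorem}
\begin{proof}
It suffices to lose a factor of $1+O(\varepsilon)$. We may assume that some option has finite duration.

\emph{A dynamic program.} Fix days $T_1<\dots<T_k$, the last of which may be $\infty$. A \emph{chain} is a list of bundles $S_1,\dots,S_k$ with $\sum_{i\le j}d(S_i)\ge T_j$ for all $j$. We cap multiplicities at the largest finite $T_j$, which does no harm. Given weights $W_j\ge0$, the \emph{value} of the chain is $\sum_jW_jc(S_j)$.

We use the trimming technique for knapsack~\cite{IK}. Build the chains in polynomially many rounds, say $J$, each fixing one bit of one multiplicity, first for $S_1$, then for $S_2$, and so on. After each round, group the partial chains by their value rounded down to a power of $1+\frac{\varepsilon}{2J}$, with a separate group for zero. Keep only a longest member of each group. Once $S_j$ is complete, discard the partial chains shorter than $T_j$. By induction, for every chain and every $a$, some survivor of round $a$ is at least as long as the corresponding part of that chain and has at most $(1+\frac\varepsilon{2J})^a\le1+\varepsilon$ times its value.

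\emph{Checkpoints.} With $k=1$, this computes a value $\apx(t)\in[\opt(t),(1+\varepsilon)\opt(t)]$. Let $r$ be the least cost per day of a finite option, let $c_{\max}$ be the largest cost, and let $T_{\max}:=\max\{\Tpred,\lceil c_{\max}/(\varepsilon r)\rceil\}$. Start from $T_0:=0$. Given $T_{j-1}<T_{\max}$, let $v:=(1+\varepsilon)\apx(T_{j-1}+1)$. If $\apx(T_{\max})\le v$, set $T_j:=T_{\max}$. Otherwise, bisection finds $T_j\in(T_{j-1},T_{\max})$ with $\apx(T_j)\le v<\apx(T_j+1)$. Since $v$ grows geometrically, there are polynomially many checkpoints. Moreover, $\opt(T_j)\le(1+\varepsilon)^2\opt(T)$ for $T_{j-1}<T\le T_j$.

Insert $\Tpred$ as a checkpoint. If some option has infinite duration, insert $\infty$ as well, with $\apx(\infty):=\opt(\infty)$. In that case $\opt(T)=\opt(\infty)$ for $T\ge T_{\max}$. Give checkpoint $T_j$ the budget $\beta_j:=\rho\apx(T_j)$, with $\min\{\chi,\rho\}$ in place of $\rho$ at $\Tpred$. The \emph{loads} of a chain are $a_j:=\sum_{i\le j}c(S_i)/\beta_j$.

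Cutting a $\chi$-consistent $\rho$-robust algorithm at the checkpoints gives a chain with (expected) loads at most $1$; for the checkpoint $\infty$, we use monotone convergence. Conversely, take a chain with (expected) loads $1+O(\varepsilon)$. Buy its bundles in order and then, if needed, repeat an option of rate $r$. This loses a factor of $1+O(\varepsilon)$ up to the last checkpoint. If that checkpoint is finite, then for larger $T$ we have $\opt(T)\ge rT\ge c_{\max}/\varepsilon$, and the cost is at most
\[
(1+O(\varepsilon))\rho(rT_{\max}+c_{\max})+r(T-T_{\max})+c_{\max}\le(1+O(\varepsilon))\rho\opt(T).
\]

\emph{Deterministic algorithms.} Run the dynamic program with unit weights, and after completing $S_j$ also discard partial chains of value above $(1+\varepsilon)\beta_j$. If some chain has loads at most $1$, then some chain survives, and its loads are at most $1+\varepsilon$.

\emph{Randomized algorithms.} We use approximate separation, as in Carr and Vempala~\cite{CV}. Run the ellipsoid method~\cite{GLS} on the system
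\[
\textstyle y\ge0,\qquad\sum_jy_j=1,\qquad\sum_jy_ja_j\ge1+2\varepsilon\ \text{ for every chain}.
\]
The last sum is the value of the chain for $W_i:=\sum_{j\ge i}y_j/\beta_j$. If the desired algorithm exists, then for every probability vector $y$ the dynamic program finds a chain of value at most $1+\varepsilon$, which is a violated constraint. If it ever fails to do so, we report that no algorithm exists. Otherwise, the method ends with polynomially many chains whose constraints already make the system infeasible. By the minimax theorem, some distribution over these chains has all expected loads at most $1+2\varepsilon$. We find it by linear programming.
\end{proof}

\section{Upper Bounds on the Complexity}\label{sec:upper}
Schedules may be infinite, so even the decidability of the exact problem needs an argument.

\begin{theorem}\label{thm:upper}
$\TO(\chi,\rho)$ is in $\PS$. If $\chi\le2$ and $\rho\ge4$, it is in $\ST$.
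\end{theorem}
\begin{proof}
\emph{Membership in $\PS$.} By Savitch's theorem, we may guess the purchases one at a time while storing only the state. Legality and consistency can be checked in polynomial space by enumerating bundles. It remains to show that exponentially many purchases suffice. This is clear if some option has infinite duration, since no legal prefix costs more than $\rho$ times that option.

Otherwise, let $(c^*,d^*)$ be an option of least rate $r:=c^*/d^*$, and let $d_{\max}$ be the largest duration. Among any $d^*$ options, some nonempty sub-bundle has duration divisible by $d^*$ and can be replaced by copies of this option. This gives the periodicity $\nxt(D+d^*)=\nxt(D)+c^*$ for $D\ge d^*d_{\max}$, as in~\cite{GG}. Define the \emph{excess} of a state as $C-\rho rD$. On a legal prefix it is at most $\rho c^*$.

Consider the states with $D\ge\max\{\Tpred,d^*d_{\max}\}$. If one has excess at most $-c^*$, repeating $(c^*,d^*)$ from there is legal forever. If two agree in their excess and in $D\bmod d^*$, then by periodicity the purchases between them can be repeated forever. We accept in either case. All excesses have a common denominator of polynomial bit length, so every feasible schedule meets one of these cases within exponentially many purchases.

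\emph{Membership in $\ST$.} A \emph{witness} is a list of polynomially many bundles, each legal when bought as a whole, that covers $\Tpred$ days at cost at most $\chi\opt(\Tpred)$. Checking a witness is in coNP. We show that a witness exists if and only if a feasible schedule does.

In a state with $C\le2v$ and $\nxt(D)\ge v$, buying $\bopt(2v)$ is legal because $\rho\ge4$. The new state satisfies the same conditions for $2v$. This is the doubling step of~\cite{SLA}. Starting from $v=\opt(\Tpred)$, it extends every witness to a feasible schedule.

Conversely, take the shortest prefix of a feasible schedule that covers $\Tpred$. Consider its last state $(C,D)$ with $D<\Tpred$ and $C>2\nxt(D)$, if there is one, and let $v:=\nxt(D)$. Replace the purchases up to this state with the nonempty bundles among $\dots,\bopt(v/4),\bopt(v/2),\bopt(v)$. There are polynomially many of them, and they are legal by the doubling step. They cost at most $2v<C$ and cover more than $D$ days, so every legal continuation stays legal.

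Each remaining purchase was originally made in a state with $C\le2\nxt(D)$. From such a state, form a bundle out of the next purchase and all further ones that keep the total at most $2C$. This bundle is legal. Repeating the procedure more than doubles the total cost with every two bundles, so we obtain a witness.
\end{proof}

\section{Lower Bound for Robustness Below Four}\label{sec:pspace}
The goal of this section is the following theorem.

\begin{theorem}\label{thm:pspace}
For all rational $1<\chi<\rho<4$, $\TO(\chi,\rho)$ is $\PS$-hard. For all rational $1<\rho<2$, so is deciding whether a menu has a $\rho$-robust schedule.
\end{theorem}

We reduce from the following problem, which Gopalan, Kolaitis, Maneva, and Papadimitriou~\cite[Theorem 2.9]{GKMP} proved $\PS$-complete. Given a 3-CNF formula on $m$ variables and two of its solutions, can we move from one to the other by flipping one variable at a time, passing only through solutions? By negating variables, we may take the two solutions to be $\mathbf 0$ and $\mathbf z\ne\mathbf0$. Let $N\in\{2^m,2^m+1\}$ have the parity of the Hamming weight of $\mathbf z$. A path can be padded by moving back and forth, so the instance is positive if and only if there is such a path with exactly $N$ flips.

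\subsection{A walk that must meet intervals}
We identify an interval $[l,r]$ with the option of duration $l$ and cost $r/\rho$. A bundle then corresponds to the Minkowski sum of its intervals. A \emph{step} of length $a$ is the interval $[a,\rho a]$, that is, the option of cost and duration $a$. Given a set of steps, a \emph{walk} is a sequence $0=x_0<x_1<\cdots$ whose increments are step lengths. Viewed as a schedule, a walk answers a bundle exactly when one of its points lies in the bundle's interval. In that case we say that it \emph{meets} the interval. The \emph{width} of $[l,r]$ is $r-l$.

Let $b:=2^{m+2}>2N$ and $U:=b^{m+1}$. For $0\le u<U$, let $\mathbf s(u)\in\{0,1\}^m$ list the parities of the $m$ lowest base-$b$ digits of $u$. A pair $(k,u)$ with $0\le k<2N$ and $0\le u<U$ is \emph{allowed} if $k$ is odd, $\mathbf s(u)$ is a solution, and $\mathbf s(u)=\mathbf z$ in case $k=2N-1$. Let $\F$ consist of the other pairs in this range. Lemma~\ref{lem:circuit} gives $n\ge2$, $\tau$, and pairs $(h_i,(k_i,u_i))$ for $i=1,2,\dots$.

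Let $K:=\lceil\max\{8n,4/(\rho-1)\}\rceil$, and let $M$ be the least power of two above $KU$. Set
\[
g:=M/K>U,\qquad w:=(M-2)/n,\qquad\Lambda:=4M^2.
\]
Let $H$ be a power of two that exceeds $\Lambda(K\max_ih_i+\tau+1)$ by a sufficiently large constant factor, depending only on $\chi$ and $\rho$. Let $Y:=nH+\Lambda\tau-M/2$ and $Z:=(n+1)H$. The gadget has the following intervals.
\begin{itemize}
\item \emph{Steps.} There is a \emph{long} step of length $M$, and a \emph{short} step of length $M-b^m-b^{i-1}$ for each $i=1,\dots,m$.
\item \emph{Tiles.} Tile $0$ is $[H,H+w/2]$. For $i\ge1$, tile $i$ has width $w$ and midpoint $H+\Lambda h_i+Mk_i-u_i$.
\item \emph{Gates.} The \emph{start gates} have width $M-2g$ and left endpoints $Y-jg$ for $j=0,\dots,K-2$. The \emph{finish gate} has width $M-2g$ and left endpoint $Y+2NM-(N+1)b^m+1$. The \emph{ceiling gates} are $[y,y+M]$ for $y=H/8,2H/8,\dots,Z$.
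\end{itemize}
The choice of parameters gives four facts.
\begin{enumerate}[(F1)]
\item Every interval has width at least $2g$. Every step contains $M$, and tile $i$ contains $H+\Lambda h_i+Mk_i$, where $h_0:=k_0:=0$.
\item Every integer that is at least $M^2$ is a sum of step lengths, since $M$ and $M-b^m-1$ are coprime.
\item Tile $0$ has the least ratio $r/l$. Indeed, its ratio is $1+\frac w{2H}$, the other tiles have $l<2H$, and the gates have width at least $\frac34M$ and $l\le\frac32nH$.
\item The sums of $n$ tiles with $\sum h_i=\tau$ are exactly the intervals $[y+1,y+M-1]$ with $y=Y+Mk-u$ and $(k,u)\in\F$. A walk misses such an interval if and only if it takes a long step from $y$.
\end{enumerate}

\begin{lemma}\label{lem:walk}
If the instance is positive, some walk meets every sum of steps, tiles, and gates. Conversely, if a walk meets all the gates and all the sums of tiles that lie in $[0,Z)$, the instance is positive.
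\end{lemma}
\begin{proof}
We prove the converse first. Suppose that the walk has consecutive points $x<Y<x'$, so that $x'-x>M-g$. Take the largest $j\le K-2$ with $Y-jg>x$. The right endpoint of this start gate is $Y$ if $j=K-2$, and at most $x+M-g$ otherwise. The gate is thus missed. Hence, the walk visits $Y$.

For $k\le2N$, the $k$-th point after $Y$ is $Y+Mk-u$ with $0\le u<U$. The $m$ lowest digits of $u$ count the short steps of each type taken since $Y$, so the $i$-th short step flips the $i$-th bit of $\mathbf s(u)$. Suppose that more than $N$ of these $2N$ steps are short. Then the $2N$-th point lies left of the finish gate. The next point exceeds $Y+(2N+1)M-2U$, so it lies right of that gate, a contradiction. At least $N$ of the steps are therefore long. By (F4), a long step is possible only at an allowed pair $(k,u)$, and in particular only at odd $k$. The steps thus alternate between short and long, and the long steps certify a path from $\mathbf0$ to $\mathbf z$.

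Now suppose that the instance is positive. Let the walk visit $Y$ and then follow a path of $N$ flips by alternating short and long steps. By (F2), we can arrange that it also visits every nonnegative multiple of $M$ outside $[Y-2M^2,Y+2M^2]$. It meets every interval of width at least $M$, as all walks do. It meets the start gates at $Y$ and the finish gate $2N$ steps later. By (F1), a gate plus any further interval has width at least $M$.

It remains to consider a sum of tiles and steps of width less than $M$. By (F1), it has at most $K$ summands. It contains a multiple of $M$ of the form $n'H+\Lambda h+t$, where $n'$ is the number of tiles, $h$ is the sum of their $h_i$, and $0\le t\le KUM\le M^2$. The walk visits this point unless it is within $2M^2$ of $Y$. In that case, the choice of $\Lambda$ and $H$ forces $n'=n$ and $h=\tau$. The tiles alone then have width $M-2$, so no step is among the summands, and the sum is one of the intervals in (F4). If the walk visits its point $y=Y+Mk-u$, it does so $k$ steps after $Y$. Since $(k,u)\in\F$, the next step is short, and the interval is met.
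\end{proof}

Let $c_0:=(H+w/2)/\rho$ be the cost of tile $0$. Since $\rho<4$, we have $c_0>H/8+M$.

\subsection{Robustness at most two}
Let $\rho\le2$. The menu consists of the steps, the tiles, and the gates, except for the ceiling gates with $y<H$. Every option other than a step then costs at least $c_0$. Let $\Tpred:=c_0+1\le H$, so that $\opt(\Tpred)=c_0$.

If the instance is positive, the walk of Lemma~\ref{lem:walk} is $\rho$-robust by Lemma~\ref{lem:legal}. It covers $\Tpred$ at cost at most $c_0+1+M\le\chi c_0$.

Conversely, suppose that a feasible schedule makes its first purchase other than a step in a state $(x,x)$ with $x<Z$. If $x\ge H$, the next ceiling gate gives $\rho\nxt(x)\le x+H/8+M<x+c_0$, so the purchase is illegal. If $x<H$, legality gives $x+c_0\le\rho\min\{c_0,x+M\}$, and hence
\[
c_0-\rho M\le(\rho-1)x\le(\rho-1)^2c_0.
\]
For $\rho<2$ this is impossible, as $H/M$ is large. For $\rho=2$ it gives $c_0-2M\le x<\Tpred$. Covering $\Tpred$ then costs at least $2c_0-2M>\chi c_0$, again a contradiction.

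The schedule is therefore a walk until it reaches $Z$, and Lemmas~\ref{lem:legal} and~\ref{lem:walk} show that the instance is positive. For $\rho<2$ we did not use consistency, which proves the second statement of Theorem~\ref{thm:pspace}.

\begin{remark}
On a negative instance with $\rho<2$, every schedule makes an illegal purchase before day $Z$, so its ratio is at least $\rho+2^{-\mathrm{poly}}$. Hence, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ in the deterministic part of Theorem~\ref{thm:fptas} unless $\mathsf P=\PS$.
\end{remark}

\subsection{Robustness between two and four}
When $\rho>2$, the skier can soon afford tile $0$ and need not walk. We therefore place the gadget behind an expensive option, the \emph{anchor}. A ladder of further options makes every feasible schedule reach the anchor's duration with no money to spare. The skier must later climb the same ladder again and do better. This will be possible because the prediction hampers only the first climb.

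\paragraph*{The ladder}
We choose small rationals $\eta\gg\gamma>0$ and a rational $q\in(1+\gamma/2,1+\gamma)$, all depending only on $\chi$ and $\rho$. Until they are fixed, $O(\cdot)$ hides constants that depend only on $\rho$. Let $X$ be the supremum of $(\rho-1)\max_ip_i/p_1$ over all finite positive sequences with
\begin{equation}\label{eq:X}
\frac{p_1}{\rho-1}+p_1+\dots+p_{i+1}\le\rho q^2\max_{j\le i}p_j\qquad(1\le i<r).
\end{equation}
Deleting the terms that do not exceed all earlier ones preserves \eqref{eq:X}, so increasing sequences suffice. By Lemma~\ref{lem:ladder} with a fixed $\rho'\in(\rho,4)$, these have $O(1)$ terms, and $\rho-1\le X=O(1)$.

\begin{lemma}\label{lem:margin}
For every sufficiently small $\mu\ge\gamma$, there are $p_1,\dots,p_r\in\{1,q,q^2,\dots\}$ such that $p_r\ge X-O(\mu)$ and $1+\mu+p_1+\dots+p_{i+1}\le\rho p_i$ for $0\le i<r$, where $p_0:=1$.
\end{lemma}
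\begin{proof}
Take an increasing solution of \eqref{eq:X} with $p_1=\rho-1$ and $p_r\ge X-\mu$. It satisfies the required inequalities up to an error of $O(\mu)$. For a large constant $A$, subtract $A^i\mu$ from each $p_i$ with $i\ge1$, and round down to a power of $q$. The left-hand side of inequality $i$ falls by at least $A^{i+1}\mu$, and its right-hand side by at most $\rho A^i\mu+O(\mu)$. This removes the error. As $r=O(1)$ and $\rho>2$, each term changes by $O(\mu)$ and remains at least $1$.
\end{proof}

A \emph{plan} is a sequence $p_1,\dots,p_r\in\{1,q,q^2,\dots\}$ with
\begin{equation}\label{eq:plan}
1+\eta+p_1+\dots+p_{i+1}\le\rho\nu_i\quad(0\le i<r),\qquad\text{where }\nu_0:=1\text{ and }\nu_i:=q\max_{1\le j\le i}p_j.
\end{equation}
Every plan has $p_1\le\rho-1-\eta$ and satisfies \eqref{eq:X}. Hence, there are finitely many plans. Let $f=q^\ell$ be the largest term that occurs in any of them. Using Lemma~\ref{lem:margin} with $\mu=\eta$ for the lower bound, we get
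\[
X-O(\eta)\le f\le X\Big(1-\frac\eta{\rho-1}\Big).
\]
Fix $\eta$ so small that $1+\eta<\chi$, $2+\eta<\rho$, and $f>X\chi/\rho$. Then fix $\gamma$ so small that $(q-1)f<1/2$ and that Lemma~\ref{lem:margin} with $\mu=2\rho X\gamma$ gives $p_r\ge qf$. We call this last sequence the \emph{escape sequence}. Finally, equality in \eqref{eq:plan} makes $q$ a root of one of finitely many nonzero polynomials. We fix $q$ to avoid these roots, so that every plan satisfies \eqref{eq:plan} strictly.

\paragraph*{The menu}
From now on, asymptotic notation refers to $H\to\infty$, with constants depending only on $\chi$ and $\rho$. Let $L:=H^3$ and $\kappa:=H/c_0\in(2,\rho)$. By (F3), no interval of the gadget gives more than $\kappa$ days per unit of cost.

The menu contains the steps and the tiles, which we call \emph{small}. For $j=0,\dots,\ell$, it contains a \emph{pass of price $q^j$}, with cost $q^jL$ and duration $L^{j+2}$. We will often use the following observation.
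\begin{itemize}
\item[$(\star)$] A bundle of cost $O(L)$, made of gadget intervals and passes of price below $q^j$, is shorter than the pass of price $q^j$.
\end{itemize}
Let $\Tpred:=\kappa(1+\eta)L$ and $x_0:=\lceil(c_0-\rho)/(\rho-1)\rceil$. Note that $M^2+M\le x_0\le c_0-1$. Choose a plan that maximizes the sum of $d-\kappa c$ over its passes, and let $\Psi$ be this maximum. The \emph{reference prefix} buys, in order,
\begin{enumerate}[(i)]
\item steps of total length $x_0$, beginning with a long one;
\item copies of tile $0$ until $\Tpred$ days are covered;
\item the passes of the chosen plan;
\item copies of tile $0$ until the total cost is at least $\rho qfL$.
\end{enumerate}
Let $(C^*,D^*)$ be its final state. The chosen plan contains $f$, since the duration of that pass dominates all other terms of the sum. We thus have
\begin{equation}\label{eq:ref}
D^*\ge L^{\ell+2}+\Tpred,\qquad 0\le C^*-\rho qfL=O(H),\qquad D^*-\kappa C^*=\Psi-(\kappa-1)x_0.
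\end{equation}
The \emph{anchor} has cost $V:=C^*/\rho$ and duration $D^*$. For each gate $[l,r]$, the corresponding \emph{anchored gate} has cost $V+r/\rho$ and duration $D^*+l$. The anchor and the anchored gates complete the menu, which can be computed in polynomial time. Observe that $\opt(\Tpred)=L$.

\begin{lemma}\label{lem:pin}
The reference prefix is legal and covers $\Tpred$ at cost at most $\chi L$. Moreover, every feasible schedule passes through the state $(C^*,D^*)$.
\end{lemma}
\begin{proof}
\emph{The reference prefix.} The first step is legal by (F1). For $M\le x\le x_0$ we have $\nxt(x)\ge x+1$, so the other steps and the first copy of tile $0$ are legal. For the rest of (ii), we have $C+c_0\le D$ because $\kappa>2$, and $\nxt(D)\ge\min\{D/\kappa,L\}$. Part (ii) ends at cost $(1+\eta)L+O(H)\le\chi L$. It is therefore legal, and so is the first pass, by the strictness of \eqref{eq:plan}.

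Now let $p$ be the highest price bought so far. Consider a bundle of cost less than $qpL$, or less than $V$ if $p=f$. If it lacks the pass of price $p$, it is shorter than our prefix by $(\star)$. If it contains that pass, the rest costs less than $L$ and covers fewer than $\Tpred$ days, so it is again shorter. Hence, $\nxt(D)\ge qpL$, and $\nxt(D)\ge V$ if $p=f$. This makes (iii) and (iv) legal.

\emph{An arbitrary feasible schedule.} Let $(C,D)$ be its first state with $D\ge D^*$. Since the anchor must be answered, $C\le C^*$. Let $p_1,\dots,p_r$ be the prices of the purchases up to this state that are not small. Here we assign the price $qf$ to the anchor and the anchored gates, each of which costs at least $qfL$. Let $xL$ be the cost paid before the first of these purchases. Legality, $(\star)$, and $C\le C^*$ give
\begin{equation}\label{eq:actual}
x+p_1+\dots+p_{i+1}\le\rho\nu_i+o(1)\qquad(0\le i<r).
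\end{equation}

Suppose that the first of these purchases is made before $\Tpred$ is covered. Consistency gives $x+p_1\le\chi$. Adding a step to the preceding prefix gives a longer bundle, so legality gives $x+p_1\le\rho x+o(1)$. It follows that $\frac{p_1}{\rho-1}\le\min\{x,\chi/\rho\}+o(1)$. Then \eqref{eq:actual} implies \eqref{eq:X}, and all prices are at most $X\chi/\rho+o(1)<f$. By $(\star)$, this contradicts $D\ge D^*$.

Hence, small options cover $\Tpred$, and $x\ge1+\eta$. The price sequence comes from a finite set that does not depend on $H$, so for large $H$, \eqref{eq:actual} shows that it is a plan. In particular, the price $qf$ does not occur.

Next, let $y$ be the total length of the steps before the first other purchase. By (F2), $y+c_0\le\rho\max\{y+1,M^2\}$, which gives $y\ge x_0$. Tiles contribute at most zero to $D-\kappa C$. Therefore,
\[
D-\kappa C\le\Psi-(\kappa-1)x_0=D^*-\kappa C^*.
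\]
Together with $D\ge D^*$ and $C\le C^*$, this forces $(C,D)=(C^*,D^*)$.
\end{proof}

\paragraph*{Soundness}
Follow a feasible schedule from $(C^*,D^*)$. In a state $(C^*+x,D^*+x)$ with $x<Z$, the next anchored ceiling gate limits the cost of a legal purchase to $H/8+M<c_0$. Only steps can thus be bought until $x\ge Z$. The schedule must answer every anchored gate, and every bundle made of the anchor and tiles. The values of $x$ therefore form a walk that meets all gates and sums of tiles in $[0,Z)$. By Lemma~\ref{lem:walk}, the instance is positive.

\paragraph*{Completeness}
Suppose that the instance is positive. Let $\nxt'\le\nxt$ refer to the menu in which the anchored gates are replaced by the plain gates. In that menu, a bundle that attains $\nxt'(D^*+t)$ for $t\ge0$ contains the anchor or the pass of price $f$. Otherwise, by $(\star)$, it would cost more than $2fL$, and we could replace a sub-bundle of cost in $(fL,2fL]$ by that pass. Removing the anchor or the pass, we obtain from \eqref{eq:ref} that
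\begin{equation}\label{eq:shift}
\nxt'(D^*+t)\ge\min\{V+\nxt'(t),\ fL+\nxt'(\Tpred+t)\}\ge fL+\nxt'(t).
\end{equation}
We continue the reference prefix in three phases. Let $t$ denote the number of days covered beyond $D^*$.

In the first phase, we follow the walk of Lemma~\ref{lem:walk} until $t\ge H^2$, and then buy tile $0$ until $t\ge\kappa L$. This costs $L+O(H^2)$. For small $\gamma$, the total stays below $\rho(f+1)L$, so the second term of the minimum in \eqref{eq:shift} is no obstacle. For the first term, we need the cost of the phase after each purchase to be at most $\rho\nxt'(t)$. During the walk, $\nxt'(t)<L$ is attained by gadget intervals, so this follows from Lemma~\ref{lem:walk}. Afterwards, $\nxt'(t)\ge\min\{t/\kappa,L\}$. The cost of the phase is below $\rho L$, and it is at most $t+c_0\le t(1+\frac w{2H})=\rho t/\kappa$.

In the second phase, we buy the passes of the escape sequence, but stop at its first term that is at least $qf$ and buy the anchor in its place. Before the purchase for $p_{i+1}$, we have $\nxt'(t)\ge p_iL$. This follows from $t\ge\kappa L$ if $i=0$, and from $(\star)$ otherwise. After the purchase, the total cost is at most
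\[
(\rho qf+\rho p_i-2\rho X\gamma)L+o(L)\le\rho(f+p_i)L.
\]
By \eqref{eq:shift}, the purchase is legal.

In the third phase, we repeat the anchor forever. Each copy adds $V\le\rho fL$ to the cost. By \eqref{eq:shift}, it also adds $fL$ to our lower bound on $\nxt'$, so every copy is legal. The schedule is feasible, and Theorem~\ref{thm:pspace} follows.

\section{Lower Bound for Robustness at Least Four}\label{sec:sigma}
We finally treat the remaining points below the curve of~\cite{SLA}.

\begin{theorem}\label{thm:sigma}
For all rational $1<\chi<2$ and $4\le\rho<\chi^2/(\chi-1)$, $\TO(\chi,\rho)$ is $\ST$-hard.
\end{theorem}

Let $\varphi(x,y)$ be a Boolean formula, and read $x$ as an integer in $\{0,\dots,W-1\}$. Call $x$ \emph{refuted} if $\varphi(x,y)$ is false for some $y$. Deciding whether some $x$ is unrefuted is $\ST$-complete~\cite{S}. We first let this question decide whether the skier can afford one particular purchase. We then make that purchase necessary.

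\subsection{The first pass}
Write $\rho=\rho_1/\rho_2$ with positive integers $\rho_1$ and $\rho_2$. Apply Lemma~\ref{lem:circuit}, with $U>(\rho_1+\rho_2)W$, to
\[
\F:=\{(\rho_1x,\,x)\mid0\le x<W\}\cup\{(\rho_1W+\rho_2x,\,W+x+1)\mid x\text{ is refuted}\}.
\]
We obtain $n$, $\tau$, and pairs $(h_i,(\alpha_i,\beta_i))$. We take $n$ sufficiently large, and let $O(\cdot)$ hide constants that depend only on $\chi$ and $\rho$. Set $\Lambda:=2nU$, $\varepsilon:=1/(100\rho_1^2n^2\Lambda(\tau+\max_ih_i))$, and
\begin{align*}
C_0&:=n(\rho+1)+\varepsilon\Lambda\tau,& E&:=C_0+\varepsilon(\rho_1+\rho_2)W,\\
D_0&:=n+\varepsilon(\Lambda\tau+W),& Q&:=\rho\big(C_0+\varepsilon(\rho_1W+\rho_2)\big)-C_0-1.
\end{align*}
Note that $E=n(\rho+1)+O(1)$ and $Q=(\rho-1)E+O(1)$. The \emph{small} options are the following.
\begin{center}
\begin{tabular}{l|l|l}
option & cost & duration\\\hline
starter & $1$ & $\varepsilon W$\\
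tile $i$ & $\rho+1+\varepsilon(\Lambda h_i+\alpha_i)$ & $1+\varepsilon(\Lambda h_i+\beta_i)$\\
decoy & $E-1$ & $D_0$
\end{tabular}
\end{center}
The other options, called \emph{passes}, are specified later. The cheapest of them has cost $E$ and duration $n^2$.

\begin{lemma}\label{lem:first}
If some $x$ is unrefuted, there is a legal prefix of small options, of cost $E+O(1)$ and duration at least $n$, after which a purchase of cost $Q$ is legal. If every $x$ is refuted, the first pass of a $\rho$-robust schedule costs less than $Q$.
\end{lemma}
\begin{proof}
We use two consequences of the choice of $\varepsilon$ and $\Lambda$. First, for $j\le n$, a bundle of cost at most $E+1$ that consists of starters and fewer than $j$ tiles covers fewer than $j$ days. Second, if $n$ tiles cost at most $E$ and cover at least $n+\varepsilon\Lambda\tau$ days, then $\sum h_i=\tau$, so they represent a pair $(\alpha,\beta)\in\F$.

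Let $P_x$ be a prefix of one starter followed by $n$ tiles that represent $(\rho_1x,x)$. Its state is $(C_0+1+\varepsilon\rho_1x,\ D_0+\varepsilon x)$. It is legal, since $\nxt(D)=2$ after the starter and $\nxt(D)\ge j(\rho+1)$ after $j<n$ tiles.

Consider a bundle that is longer than $P_x$ and costs less than $E$. It has no pass. It has no decoy either, since the decoy alone is too short. So it consists of exactly $n$ tiles, which represent a pair with $\beta>W+x$. Therefore,
\[
\nxt(D_0+\varepsilon x)=C_0+\varepsilon(\rho_1W+\rho_2x'),
\]
where $x'$ is the least refuted value that is at least $x$, and $x':=W$ if there is none. By the definition of $Q$, a purchase of cost $Q$ after $P_x$ is legal if and only if $x'\ge x+1$, that is, if and only if $x$ is unrefuted.

It remains to show that no other state $(C,D)$ of a legal prefix of small options allows such a purchase. Adding a starter shows that $\nxt(D)\le C+1$. If $D<D_0$, the decoy gives $\nxt(D)\le E-1$, and so
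\[
\rho\nxt(D)-C\le(\rho-1)(E-1)+1\le(\rho-1)E-2<Q.
\]
Suppose that $D\ge D_0$. Small options of total cost at most $\rho E$ cover $O(n)$ days, so by induction $\nxt\le E$ throughout the prefix. The purchase thus requires
\[
C\le\rho E-Q=C_0+1+\varepsilon\rho_1(W-1)<E+1.
\]
The prefix begins with a starter, since all other options cost more than $\rho$. It has no decoy, since buying one requires an earlier cost of at least $(E-1-\rho)/(\rho-1)>2$. Hence, it consists of one starter and $n$ tiles, which represent a pair with $\alpha<\rho_1W$. Its state is that of some $P_x$.
\end{proof}

The bound $\nxt(D)\le C+1$ also shows that a first pass of cost $p$ is preceded by a cost of at least
\begin{equation}\label{eq:crawl}
p/(\rho-1)-O(1).
\end{equation}

\subsection{Choice of the passes}
Unless stated otherwise, the $i$-th cheapest pass has duration $n^{i+1}$. As before, a bundle of cost $O(n)$ made of small options and cheaper passes is shorter than this pass.

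\subparagraph*{Case 1. $\chi\le\rho/(\rho-1)$.}
There are two passes, of costs $E$ and $Q$. Choose a rational $\theta\in[0,1]$ with
\[
\rho<\chi(\rho-1+\theta)<\rho+\frac1{\rho-1},
\]
and let $\Tpred:=n^3+\theta n$. Every bundle of cost $O(n)$ that covers $\Tpred$ contains the second pass. Small options cost at least $E/n-O(1/n)$ per day, so $\opt(\Tpred)=(\rho-1+\theta)E+O(1)$.

If some $x$ is unrefuted, Lemma~\ref{lem:first} lets us cover $\Tpred$ at cost $\rho E+O(1)\le\chi\opt(\Tpred)$. We then repeat the second pass, which has the least cost per day. With $j\ge1$ copies bought, we have $\nxt(D)\ge jQ$. The next copy brings the total to $\rho E+jQ+O(1)\le\rho jQ$, so it is legal.

If every $x$ is refuted, a robust schedule must buy the first pass before it can buy the second. By \eqref{eq:crawl}, covering $\Tpred$ costs at least $(\rho+\frac1{\rho-1})E-O(1)>\chi\opt(\Tpred)$.

\subparagraph*{Case 2. $\chi>\rho/(\rho-1)$.}
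Fix $\rho'\in(\rho,\frac{\chi^2}{\chi-1})$, and let $R$ be given by Lemma~\ref{lem:ladder} for $\rho'$ and $\chi$. Consider a rational $q>1$ with $\rho q\le\rho'$ and $(q-1)\rho R<1/2$. A \emph{climb} is a sequence $1=p_1<\dots<p_r$ of powers of $q$ whose sums $C_i:=\frac1{\rho-1}+p_1+\dots+p_i$ satisfy
\begin{equation}\label{eq:climb}
C_{i+1}\le\rho qp_i\quad(1\le i<r)\qquad\text{and}\qquad C_r\le\chi p_r.
\end{equation}
The one-term sequence is a climb, and every climb has $p_r\le R$. As in Section~\ref{sec:pspace}, we fix $q$ so that all climbs satisfy \eqref{eq:climb} strictly. Let $q^\ell$ be the largest last term of a climb.

The passes have cost $E$ and costs $q^jQ$, for all integers $j\le\ell$ with $q^jQ>E$. Let $\Tpred$ be the duration that the rule above assigns to the most expensive pass, and then give this pass infinite duration instead. We have $\opt(\Tpred)=q^\ell Q$.

Suppose that some $x$ is unrefuted. Take the prefix of Lemma~\ref{lem:first}, and buy the passes of costs $p_1Q,\dots,p_rQ$ for a climb with $p_r=q^\ell$. After the pass of cost $p_iQ$ with $i<r$, we have $\nxt(D)\ge qp_iQ$. Indeed, a cheaper and longer bundle would have to contain this pass, and its remainder would cost less than $E/2$ and cover fewer than $n$ days. The total cost after this pass is $C_iQ+O(1)$, and the same holds for $i=r$. Since \eqref{eq:climb} is strict, the schedule is feasible for large $n$.

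Suppose that every $x$ is refuted but a feasible schedule exists. It must buy the most expensive pass. List the passes it buys that cost more than all earlier ones. If the first costs $E$, round this cost down to the form $q^jQ$. Then each listed cost except the last is a factor of $q$ below that of the next pass in the menu. Divide the listed costs by the first one. By legality, consistency, and \eqref{eq:crawl}, the resulting sequence satisfies \eqref{eq:climb} up to $O(1/n)$. It comes from a finite set that does not depend on $n$, so it is a climb when $n$ is large. By Lemma~\ref{lem:first}, however, the first pass costs less than $Q$. The last term of this climb thus exceeds $q^\ell$, a contradiction. This proves Theorem~\ref{thm:sigma}.

\end{document}
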